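# A Sharp Threshold for Leave-one-out Cross Validation in Rank-Constrained Positive Semidefinite Regression with Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross-validation (LO) is known to estimate the out-of-sample risk (OO) accurately for convex low-rank methods, such as the nuclear norm with a ridge term. We study what happens when the rank itself is constrained. The estimator is the global least squares fit over $d\times d$ positive semidefinite matrices of rank at most $k$. The design and noise are Gaussian, $k$ and the nonzero eigenvalues of the signal are fixed, and $n/d\to\alpha>4k$. We identify an explicit number $\Lambda$ that separates two regimes. If $\Lambda<1$ and the signal has a spectral gap at $k$, then $\mathrm{LO}-\mathrm{OO}=O_p(n^{-1/2})$. If $\Lambda>1$, then OO stays bounded, while LO exceeds any given level with probability bounded away from zero. The second case occurs whenever $k$ exceeds the true rank, however strong the signal and however large $\alpha$.

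## 1 Introduction

### 1.1 Main goal

Zou, Auddy, Rahnama Rad and Maleki (2024) proved that LO has squared error $O(1/n)$ in high dimensions for non-differentiable convex penalties with a ridge term, under any closed convex constraint. Their examples include the nuclear norm and positive definite matrices. Convexity enters their treatment of the constraint through one fact: the Jacobian of a convex projection has its eigenvalues in $[0,1]$.

The nuclear norm is a surrogate for the rank, and the projection onto low-rank matrices does not have this property. Our goal is to find the condition that replaces it. In the Gaussian positive semidefinite model below, the condition is that the squared eigenvalues of the Jacobian sum to less than $n$. Below this threshold, given a spectral gap, LO attains the rate known for convex problems. Above it, LO is not even asymptotically bounded.

### 1.2 Problem statement and related work

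We observe i.i.d. pairs $(y_i,X_i)$, $i\in[n]$, with $X_i\in\mathbb R^{d\times d}$ and
$$y_i=\langle X_i,B^*\rangle+\sigma\varepsilon_i .$$
Let $\Theta=\{B\succeq0:\operatorname{rank}B\le k\}$ and
$$\hat B=\arg\min_{B\in\Theta}\sum_{i=1}^n(y_i-\langle X_i,B\rangle)^2 .$$
Write $\hat B_{/i}$ for the fit without observation $i$. With $(y_0,X_0)$ a new observation and $\mathcal D$ the data, define
$$\mathrm{OO}=\mathbb E[(y_0-\langle X_0,\hat B\rangle)^2\mid\mathcal D],\qquad \mathrm{LO}=\frac1n\sum_{i=1}^n(y_i-\langle X_i,\hat B_{/i}\rangle)^2 .$$

The high-dimensional theory of LO and its approximations has concentrated on convex problems. Rahnama Rad, Zhou and Maleki (2020) treated smooth penalties, and Zou et al. (2024) non-smooth ones. Bellec (2025, 2026) analyzed approximate LO for convex penalties, and Zou, Rahnama Rad and Maleki (2026) analyzed general numbers of folds. Bounds on the error of LO usually follow Devroye and Wagner (1979) in deducing accuracy from stability.

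Less is known about failure. Breiman (1996) argued heuristically and by simulation that LO performs poorly for unstable procedures. Obuchi and Sakata (2019) used the replica method to relate the breakdown of approximate cross-validation for SCAD to the instability of de Almeida and Thouless (1978). Pintelas (2026) showed that the worst possible variance of cross-validation is attained by an artificial parity rule. Instability does not imply failure for general algorithms (Nachum, Urbanke and Weinberger, 2026), so a proof of failure must use the structure of the estimator.

Our threshold is a condition of de Almeida–Thouless type, and we prove both sides of it. We know of no earlier result that locates the boundary of validity of LO for a rank-constrained estimator.

### 1.3 Notations

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $x\otimes y$ the tensor product, and $x\oplus y$ concatenation. Constants $c,C>0$ may depend on the model parameters but not on $n$. "Whp" means with probability tending to one. When we work along a subsequence, $o_p$, $O_p$ and whp refer to that subsequence. All data-dependent choices are made measurably.

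### 1.4 Organization of the paper

Section 2 gives the assumptions and the theorem. Section 3 explains the techniques, states the main lemmas and deduces the theorem from them. Section 4 concludes. Appendix A collects technical tools, and Appendix B proves the main lemmas.

## 2 Main result

### 2.1 Assumptions

- **A1.** The entries of the $X_i$ and the $\varepsilon_i$ are independent $N(0,1)$, and $\sigma>0$ is fixed.
- **A2.** The integer $k\ge1$ is fixed, and $n/d\to\alpha\in(4k,\infty)$.
- **A3.** $B^*\succeq0$ has fixed rank $k_*\ge0$ and fixed eigenvalues $\theta_1\ge\dots\ge\theta_{k_*}>0$. We set $\theta_j=0$ for $j>k_*$.

### 2.2 Discussion of assumptions

The set $\Theta$ has about $kd$ free parameters, so A2 is the proportional regime for this model. Under A1 and A3 the signal-to-noise ratio per observation is the constant $\|B^*\|^2/\sigma^2$.

The fitted rank may be smaller than, equal to or larger than the true rank. No ridge term is needed, because $\alpha>2k$ already keeps the fit bounded. The stronger requirement $\alpha>4k$ makes the scalar equation below uniquely solvable.

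### 2.3 Main theorem

For $\theta\ge0$ and $\omega>0$, let
$$m(\theta,\omega)=\begin{cases}2\omega^2+3\omega^4/\theta^2,&\theta>\omega,\\ \theta^2+4\omega^2,&\theta\le\omega .\end{cases}$$
This is the asymptotic cost of retaining a component of size $\theta$ in matrix denoising at noise level $\omega$ (Gavish and Donoho, 2014). Define $\omega$ by
$$2\alpha\omega^2=\sigma^2+\sum_{j\le k}m(\theta_j,\omega)+\sum_{j>k}\theta_j^2 .\tag{1}$$
As a function of $\omega^2$, the right side is continuous with slope at most $8k<2\alpha$. So there is exactly one positive solution. Put
$$\gamma_j=\min\{1,\omega/\theta_j\},\qquad \Lambda=\frac1\alpha\sum_{j\le k}\frac{(1+\gamma_j^2)^2}{1-\gamma_j^2}\in(0,\infty].\tag{2}$$

**Theorem 2.1.** *Assume A1–A3.*

*(a) If $\Lambda<1$ and $\theta_k>\theta_{k+1}$, then $\mathrm{OO}\to2\alpha\omega^2$ in probability and*
$$\mathrm{LO}-\mathrm{OO}=O_p(n^{-1/2}).$$

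*(b) If $\Lambda>1$, then $\mathrm{OO}\le C$ whp, but*
$$\liminf_{n\to\infty}\mathbb P(\mathrm{LO}>K)>0\qquad\text{for every }K<\infty .$$

**Remark 2.1.** If $k>k_*$, then $\gamma_k=1$ and $\Lambda=\infty$. Thus one superfluous component makes LO inconsistent. In this case the proof needs only $\alpha>2k$.

**Remark 2.2.** LO can also fail at the true rank. For $k=k_*=1$ and $\alpha=10$, the threshold is $\sigma^2/\theta_1^2\approx11.24$. The denoising threshold $\theta_1=\omega$ is reached only later, at $\sigma^2/\theta_1^2=15$.

**Remark 2.3.** Add to $B^*$ a Gaussian Wigner matrix with spectral edge $2\omega$, and let $J$ be the Jacobian of the projection onto $\Theta$ at that point. When $\theta_k>\max\{\omega,\theta_{k+1}\}$, the computation in Appendix B.2 gives $\Lambda=\lim\|J\|^2/n$. This is the condition described in Section 1.1.

**Remark 2.4.** Part (b) also holds for cross-validation with folds of any fixed size. See Step 1 of Appendix B.3.

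## 3 Proofs

### 3.1 Main challenges and novel techniques

Identify the symmetric matrices isometrically with $\mathbb R^p$, where $p=d(d+1)/2$. Put $w(B)=(B^*-B,\sigma)\in\mathbb R^{p+1}$. The residual vector of $B$ is $Gw(B)$, where $G$ is an $n\times(p+1)$ standard Gaussian matrix with rows $g_i$ and last column $\varepsilon$. Write
$$H(w)=\tfrac12\|Gw\|^2,\qquad a(w)=Gw/\sqrt n .$$
Let $\hat w,\hat a,\hat H$ be the values at $\hat B$. Define
$$\rho=\|\hat a\|,\qquad \tau=\|\hat w\|,\qquad \nu=\frac{\varepsilon^\top\hat a}{\sigma\sqrt n}.$$
Thus $\rho^2$ is the training error and $\tau^2=\mathrm{OO}$.

**Lemma 1.** *For large $n$ the fits exist and are unique almost surely. There is a constant $R$ such that the following hold with probability at least $1-e^{-cn}$.*

1. *$\|Gx\|\le C\sqrt n\|x\|$ for all $x$ whose matrix part has rank below a given fixed bound. The best such $C$ has bounded moments.*
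2. *$\|Gx\|\ge c\sqrt n\|x\|$ for all $x=w(B)$ and $x=w(B)-w(B')$ with $B,B'\in\Theta$. This remains true after any fixed number of rows is deleted.*
3. *The full and leave-out fits satisfy $\|w\|\le R/2$, and $\lambda_k(\hat B)\ge c$.*

We take $R^2>2\alpha\omega^2$ and from now on compute all fits over the compact set
$$\mathcal W=\{w(B):B\in\Theta,\ \|w(B)\|\le R\}.$$
Whp this changes neither LO nor OO.

We also regard $H$ and $a$ as functions of a factor $U\in\mathbb R^{d\times k}$, with $B=UU^\top$. By Lemma 1, $H/n$ and $a$ have bounded derivatives of every order on bounded sets. Fix a factor $\hat U$ of $\hat B$ with orthogonal columns. For $B\in\Theta$ near $\hat B$ we use the *aligned factor* $U=B\hat U(\hat U^\top B\hat U)^{-1/2}$, which is Lipschitz in $B$.

There are three difficulties.

**1. Stability without convexity.** The Gaussian min-max theorem gives only a lower bound for a nonconvex problem. We expose $G$ in an adaptively chosen basis. One contraction, with factor $\sqrt\Lambda$, then both produces a point that attains the bound and attracts every other such point. The construction is a form of Bolthausen's (2014) iteration. Applying a Gaussian comparison after such an iteration follows Celentano (2024).

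**Lemma 2.** *Under the hypotheses of Theorem 2.1(a), $\tau^2\to2\alpha\omega^2$ in probability. With probability at least $1-e^{-cn}$,*
$$H(w)-\hat H\ge cn\|w-\hat w\|^2\qquad\text{for all }w\in\mathcal W .$$

**2. From near ties to a large LO.** Let $\mathcal N_E=\{w\in\mathcal W:H(w)\le\hat H+E\}$. Call the fit *isolated* if $\operatorname{diam}\mathcal N_E\to0$ in probability for every fixed $E$.

When many distant matrices are nearly tied, deleting an observation favors one that predicts that observation badly. We show that a single distant competitor forces arbitrarily many. A change of measure of bounded cost then brings many competitors into a near tie.

**Lemma 3.** *If $\mathbb P(\mathrm{LO}>K)\to0$ along a subsequence for some $K$, then the fit is isolated along that subsequence.*

**3. Ruling out isolation.** Isolation concerns changes of order one in an objective of order $n$, which the usual asymptotic formulas do not resolve. We compute the response of an isolated fit to a small perturbation in two ways.

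Choose coordinates in which $B^*$ is supported on the first $k_*$ rows and columns, where it equals $D_*=\operatorname{diag}(\theta_j)$. Split $U$ into its first $k_*$ rows $M$ and the remaining rows $V$. Put $Q=V^\top V$ and $S=U^\top U=M^\top M+Q$. Then
$$\|w\|^2=\sigma^2+\|B^*\|^2-2\operatorname{tr}(M^\top D_*M)+\operatorname{tr}S^2 .\tag{3}$$
Define
$$W(M,Q)=\sqrt{2/\alpha}\,\operatorname{tr}\big[(S^{1/2}QS^{1/2})^{1/2}\big],\qquad \mathcal G(M,Q)=\|w\|-W(M,Q).$$

**Lemma 4.** *Uniformly on $\mathcal W$, $\|a(w)\|\ge\mathcal G(M,Q)-o_p(1)$. If the fit is isolated, then at $\hat U$*
$$\rho=\mathcal G(M,Q)+o_p(1),\qquad \nu=\rho/\tau+o_p(1),\qquad Q\succeq cI\ \text{ whp}.$$

The proof adapts stochastic stability (Aizenman and Contucci, 1998) and the cavity method (Aizenman, Sims and Starr, 2003) to the minimizer. The second computation of the response uses the Hessian.

**Lemma 5.** *Suppose the fit is isolated. Fix $\rho_1,s_1,\dots,s_k>0$ and $\beta\in(0,1)$. Suppose there are $\gamma_j(\beta)\in(0,1)$ with*
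$$\beta s_j=\frac{\rho_1}{\sqrt{2\alpha}}\Big(\gamma_j(\beta)+\frac1{\gamma_j(\beta)}\Big),\qquad \beta+\frac1\alpha\sum_{j\le k}\big(1+\gamma_j(\beta)^2\big)<1 .\tag{4}$$
*Then for each $\eta>0$ there is $\epsilon>0$ for which the following holds whp. If $\rho$ and the eigenvalues of $\hat U^\top\hat U$ are within $\epsilon$ of $\rho_1$ and the $s_j$, then $\nu\ge\beta-\eta$.*

When $\Lambda>1$, these two lemmas contradict each other.

### 3.2 Proof of Theorem 2.1

We need one more lemma. It is the decomposition of Rahnama Rad et al. (2020) and Zou et al. (2024), specialized to squared error.

**Lemma 6.** *With all fits computed over $\mathcal W$,*
$$\mathbb E(\mathrm{LO}-\mathrm{OO})^2\le C\big(n^{-1}+\mathbb E\|\hat w-\hat w_{/1}\|^2+\mathbb E\|\hat w-\hat w_{/12}\|^2\big).$$

**Part (a).** Let $|I|\le2$ and $\delta=\hat w_{/I}-\hat w$. Optimality of $\hat w_{/I}$ and Lemma 2 give, outside an event of probability $e^{-cn}$,
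$$cn\|\delta\|^2\le\frac12\sum_{i\in I}\big[(g_i^\top\hat w_{/I})^2-(g_i^\top\hat w)^2\big]\le\sum_{i\in I}|g_i^\top\hat w_{/I}|\,\sqrt{2k}\,\|X_i\|_{\rm op}\|\delta\| .$$
The variables $g_i^\top\hat w_{/I}$ and $\|X_i\|_{\rm op}/\sqrt n$ have bounded moments. Hence $\mathbb E\|\delta\|^2\le C/n$, and Lemma 6 proves (a).

**Part (b).** Lemma 1 bounds OO. Suppose $\mathbb P(\mathrm{LO}>K)\to0$ along a subsequence. We show that $\Lambda\le1$.

By Lemma 3 the fit is isolated. Pass to a further subsequence on which $(\rho,M,Q)$ converges in law. Fix a point in the support of the limit, and denote it by the same letters. By Lemma 4, $Q\succ0$ and $\rho=\mathcal G(M,Q)$.

*The point is critical for $\mathcal G$.* Replace $(M,V)$ by $(M+A_1,V(I+A_2))$, where $A_1,A_2$ are small and fixed. Since $\hat U$ is stationary, $\|a\|$ increases by at most $C(\|A_1\|^2+\|A_2\|^2)$. The uniform bound in Lemma 4 therefore gives
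$$\mathcal G\big(M+A_1,(I+A_2)^\top Q(I+A_2)\big)\le\mathcal G(M,Q)+C(\|A_1\|^2+\|A_2\|^2).$$
The function $\mathcal G$ is smooth where $Q\succ0$, so its gradient vanishes.

*Solving the critical equations.* We have
$$\sqrt{2\alpha}\,W=\min_{\Gamma\succ0}\{\operatorname{tr}(Q\Gamma^{-1})+\operatorname{tr}(S\Gamma)\},$$
with the minimum attained at $\Gamma S\Gamma=Q$. Put $\tilde\omega=\tau/\sqrt{2\alpha}$. Differentiating in $Q$ and $M$, using (3), gives
$$S=\tilde\omega(\Gamma+\Gamma^{-1}),\qquad D_*M=\tilde\omega M\Gamma^{-1}.$$
Rotate the columns so that $\Gamma=\operatorname{diag}(\tilde\gamma_j)$. Then $S=\operatorname{diag}(s_j)$ with $s_j=\tilde\omega(\tilde\gamma_j+1/\tilde\gamma_j)$, and $M^\top M=\operatorname{diag}((1-\tilde\gamma_j^2)s_j)$. So $\tilde\gamma_j\le1$. The columns of $M$ with $\tilde\gamma_j<1$ are orthogonal eigenvectors of $D_*$, with eigenvalues $\tilde\omega/\tilde\gamma_j$. With $b=\rho/\tau$, the identity $\rho=\tau-W$ becomes
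$$b+\frac1\alpha\sum_{j\le k}(1+\tilde\gamma_j^2)=1.\tag{5}$$

*The critical point is stable.* Define $\tilde\Lambda$ from the $\tilde\gamma_j$ as in (2), and suppose $\tilde\Lambda>1$. Consider (4) with $\rho_1=\rho$ and $\beta\ge b$. We have $\gamma_j(b)=\tilde\gamma_j$, so by (5) the left side of the inequality in (4) equals $1$ at $\beta=b$. Using (5) again, its right derivative there is
$$1-\frac1{\alpha b}\sum_{j\le k}\frac{2\tilde\gamma_j^2(1+\tilde\gamma_j^2)}{1-\tilde\gamma_j^2}=\frac{1-\tilde\Lambda}{b}\in[-\infty,0).$$
Thus (4) holds for some $\beta>b$. Every neighborhood of our support point has probability bounded away from zero. On a small one, Lemma 5 gives $\nu\ge(b+\beta)/2$, while Lemma 4 makes $\nu$ arbitrarily close to $b$. This contradiction shows that $\tilde\Lambda\le1$.

*Comparison with (1).* Now every $\tilde\gamma_j<1$. So the numbers $\tilde\omega/\tilde\gamma_j$ are the eigenvalues $\theta_i$, $i\in I$, for some set $I$ of size $k$. Equation (3) reads
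$$2\alpha\tilde\omega^2=\sigma^2+\sum_{i\in I}m(\theta_i,\tilde\omega)+\sum_{i\notin I}\theta_i^2 .$$
The function $m(\theta,\tilde\omega)-\theta^2$ is nonincreasing in $\theta$, so replacing $I$ by $[k]$ cannot increase the right side. It follows that $\omega\le\tilde\omega$. After sorting, $\gamma_j\le\tilde\gamma_j$ for every $j\le k$. Hence $\Lambda\le\tilde\Lambda\le1$. ∎

## 4 Conclusion

For Gaussian positive semidefinite regression with fixed ranks and $n/d\to\alpha>4k$, the accuracy of LO is governed by $\Lambda$. Below one, given a spectral gap, the error is $O_p(n^{-1/2})$. Above one, LO overstates the risk by any given factor with non-vanishing probability.

We have not treated $\Lambda=1$, or ties $\theta_k=\theta_{k+1}$ when $\Lambda<1$. Rectangular matrices, growing ranks and non-Gaussian designs also remain open.

## Appendix A. Technical lemmas

### A.1 Known results

Throughout, $g,h,\xi,Z$ denote standard Gaussian vectors or matrices, independent of each other and of $G$ unless stated otherwise.

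**(F1) Sudakov–Fernique** (Chatterjee, 2005). Of two Gaussian processes with the same mean function, the one whose increments all have larger variance has the larger expected maximum.

**(F2) Gordon's inequality** (Gordon, 1988; Thrampoulidis et al., 2015). For compact index sets, not necessarily convex, and continuous $x$ and $\psi$,
$$\mathbb P\Big(\min_w\max_u\{u^\top Gx(w)+\psi(w,u)\}<t\Big)\le2\,\mathbb P\Big(\min_w\max_u\{\|x(w)\|g^\top u-\|u\|h^\top x(w)+\psi(w,u)\}\le t\Big).$$
In particular, on a compact subset $\mathcal K$ of the unit sphere,
$$\min_{\mathcal K}\|Gx\|\ge\sqrt n-\mathbb E\max_{\mathcal K}h^\top x-O_p(1).$$

**(F3) Concentration** (Boucheron et al., 2013). An $L$-Lipschitz function of $g$ deviates from its mean by $t$ with probability at most $2e^{-t^2/2L^2}$. The $t$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $1-e^{-t^2/2}$. Also $\operatorname{var}f(g)\le\mathbb E\|\nabla f(g)\|^2$. Finally, $\mathbb E\max_{l\le N}g^\top x_l\ge c\delta\sqrt{\log N}$ for $\delta$-separated points $x_l$.

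**(F4) Spiked matrices** (Benaych-Georges and Nadakuditi, 2011). Let $h$ be standard Gaussian in the space of symmetric matrices. Put $Y_t=B^*-th/\sqrt n$, $\omega_t=t/\sqrt{2\alpha}$ and $\gamma_{j,t}=\min\{1,\omega_t/\theta_j\}$. The following limits hold in probability.

- The spectral distribution of $Y_t$ tends to the semicircle law $\mu$ on $[-2\omega_t,2\omega_t]$.
- For fixed $j$, $\lambda_j(Y_t)\to s_j(t):=\omega_t(\gamma_{j,t}+1/\gamma_{j,t})$.
- If $\gamma_{j,t}<1$, the corresponding unit eigenvector satisfies $u_j^\top B^*u_j\to\theta_j(1-\gamma_{j,t}^2)$.

For $s=\omega_t(\gamma+1/\gamma)$ with $\gamma\in(0,1)$, the Stieltjes transform of $\mu$ gives
$$\int\frac{s\,\mu(dz)}{s-z}=1+\gamma^2,\qquad\int\frac{s^2\,\mu(dz)}{(s-z)^2}=\frac{(1+\gamma^2)^2}{1-\gamma^2}.\tag{6}$$

### A.2 Perturbations of order one

A *feature map* is a $G$-measurable map from $\mathcal W$, or a subset of it, to a Euclidean space, with Lipschitz constant $O_p(1)$. Examples are $w$, $a$ and $a\otimes w$.

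**Lemma 7.** *For every feature map $f$,*
$$\mathbb E_g\max_w\{\langle g,f(w)\rangle-H(w)+\hat H\}=O_p(1).$$
*Suppose $f$ is defined on all of $\mathcal W$, and $H'=H+\langle g,f\rangle+O_p(1)$ uniformly. Then $H-\hat H=O_p(1)$ uniformly on $\{H'\le\min H'+E\}$.*

*Proof.* The matrix $G'=\sqrt{1-t^2/n}\,G-tZ/\sqrt n$ has the law of $G$. Its objective differs from $H-t\,a^\top Zw$ by at most $Ct^2\sup_{\mathcal W}(\|Gw\|^2+\|Zw\|^2)/n$. The expected minima for $G$ and $G'$ are equal, which proves the first claim for $f=t\,a\otimes w$.

By Lemma 1, $\|a\otimes w-a'\otimes w'\|\ge\sigma\|a-a'\|\ge c\|w-w'\|$. So (F1) extends the claim to every $f$.

On the set in the second claim,
$$H(w)-\hat H\le O_p(1)+\max_{w'}\{-2\langle g,f(w')-f(\hat w)\rangle-H(w')+\hat H\}.$$
This maximum is nonnegative and has conditional mean $O_p(1)$. ∎

For the rest of this appendix, suppose the fit is isolated. Choose $E_n\to\infty$ so slowly that $\mathcal N=\mathcal N_{E_n}$ has diameter $o_p(1)$. Define the *response*
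$$\Psi(f)=\mathbb E_g\max_{w\in\mathcal N}\{\langle g,f(w)-f(\hat w)\rangle-H(w)+\hat H\}.$$
It is nonnegative, convex in $f$, and $O_p(1)$. By (F3), the maximum itself equals $\Psi(f)+o_p(1)$.

Let $\delta f$ denote the increment of $f$ between two points of $\mathcal N$. Write $f\sim f'$ if, uniformly over pairs,
$$\big|\|\delta f\|^2-\|\delta f'\|^2\big|\le\|\delta w\|\big(o_p(1)\|\delta w\|+\|\delta\pi\|\big)$$
for some feature map $\pi$ of fixed dimension.

**Lemma 8.** *If $f\sim f'$, then $\Psi(f)=\Psi(f')+o_p(1)$. For bounded $f$ and $T$, aligned factors, and $Q$ evaluated at $\hat U$,*
$$a\otimes f\sim\|f(\hat w)\|a\oplus\rho f,\qquad VV^\top\sim\sqrt2\,VQ^{1/2},\qquad UT^{1/2}\sim VT^{1/2}.$$

*Proof.* Fix $\eta\in(0,1)$. By (F1), whp $\Psi(f)\le\Psi(f'\oplus\eta w\oplus\pi/\eta)$. The last component contributes $o_p(1)$, because it has fixed dimension and vanishing diameter. By convexity,
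$$\Psi(f'\oplus\eta w)\le(1-\eta)\Psi(f')+\eta\Psi(f'\oplus w).$$
Let $\eta\to0$, and then exchange $f$ and $f'$.

The three equivalences follow from the product rule. Their cross terms are controlled by $\pi=\langle\hat a,a\rangle$, $\pi=\hat V^\top V$ and $\pi=M$ respectively, up to constant factors. ∎

Let $P_\varepsilon$ be the projection onto the last coordinate of $w$. Let $P_0$ project onto that coordinate together with the leading $k_*\times k_*$ block. Let $P_2$ project onto the complementary diagonal block, and put $P_1=I-P_0-P_2$.

**Lemma 9.** *Uniformly over combinations $A$ of these projections with bounded nonnegative coefficients,*
$$2\Psi(a\otimes A^{1/2}w)=\hat w^\top A\hat w-\hat a^\top GA\hat w/\sqrt n+o_p(1).$$
*In particular, $\Psi(sa)=s^2(1-\nu)/2+o_p(1)$ uniformly for bounded $s$.*

*Proof.* By (F1) the left side is monotone in each coefficient, so it suffices to fix $A$. The matrix $G'=G(I-A/n)^{1/2}+ZA^{1/2}/\sqrt n$ has the law of $G$. Uniformly on $\mathcal W$, its objective is
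$$H(w)+a^\top ZA^{1/2}w+\tfrac12\big[\|ZA^{1/2}w\|^2/n-a^\top GAw/\sqrt n\big]+o_p(1).$$
The bracket is bounded and Lipschitz in $w$. By Lemma 7 the new minimizer lies in $\mathcal N$ whp. Hence
$$D:=\hat H(G')-\hat H(G)-\hat a^\top ZA^{1/2}\hat w=\tfrac12\big[\hat w^\top A\hat w-\hat a^\top GA\hat w/\sqrt n\big]-\Psi(a\otimes A^{1/2}w)+o_p(1).$$
It remains to show that $\mathbb ED^2\to0$.

Almost everywhere, $\nabla\hat H=\sqrt n\,\hat a\otimes\hat w$. Isolation and the moment bounds of Lemma 1 give
$$\Delta_n:=\mathbb E\|\nabla\hat H(G')-\nabla\hat H(G)\|^2=o(n).$$
By (F3), $\mathbb E\operatorname{var}(D\mid G)\le C\Delta_n/n\to0$.

For the conditional mean, expand $\hat H$ in orthonormal Hermite polynomials in an eigenbasis of $A$, with coefficients $c_\kappa$. The operator $\mathbb E[\,\cdot\,(G')\mid G]$ multiplies $c_\kappa$ by some $\lambda_\kappa\in[0,1]$. These satisfy $1-\lambda_\kappa\le C|\kappa|/n$ and $\lambda_{\kappa-e_j}-\lambda_\kappa\le C/n$. Therefore
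$$\mathbb E\big(\mathbb E[D\mid G]\big)^2=\sum_\kappa(1-\lambda_\kappa)^2c_\kappa^2\le\frac Cn\sum_{\kappa,j}\kappa_j\Big(1-\lambda_{\kappa-e_j}+\frac Cn\Big)c_\kappa^2\le\frac{C\Delta_n}n+\frac C{n^2}\mathbb E\|\nabla\hat H\|^2 .$$
Both terms tend to zero. ∎

## Appendix B. Detailed proofs

### B.1 Proof of Lemma 1

Bounded symmetric matrices of rank at most $q$ have $\epsilon$-nets of size $(C/\epsilon)^{q(d+1)}$. Part 1 is the standard net argument (Candès and Plan, 2011).

The normalized vectors in part 2 have $\epsilon$-nets of size $(C/\epsilon)^{2k(d+1)+1}$. For each net point $x$, $\mathbb P(\|Gx\|\le C\epsilon\sqrt n)\le(C'\epsilon)^n$. Since $\alpha>2k$, a union bound with small $\epsilon$, together with part 1, proves part 2. There are only polynomially many ways to delete a fixed number of rows.

Letting $\epsilon\to0$ in the same bound shows that almost surely the objective is coercive and $Gw(B)\ne0$ on $\Theta$. The minimum over any compact set is locally Lipschitz in $G$. Where it is differentiable, its gradient equals $Gww^\top$ at every minimizer. This determines $w$, because the last coordinate of $w$ is $\sigma$. So the minimizer is almost surely unique.

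Comparing each fit with $B=0$ gives the norm bound in part 3.

For the eigenvalue bound, let $r=G\hat w$ and let $Y$ be the symmetric part of $\sum_ir_iX_i$. With the stated probability, and uniformly in $r$,
$$\|Y\|\ge cd\|r\|,\qquad\|Y\|_{\rm op}\le C\sqrt d\|r\|,\qquad|\operatorname{tr}Y|\le Cd\|r\|.$$
These follow from the smallest singular value of an $n\times p$ Gaussian matrix, from part 1, and from Cauchy–Schwarz, respectively. Together they imply $\lambda_{\max}(Y)\ge c\sqrt d\|r\|\ge cn$.

Now perturb the shortest column of $\hat U$ along the top eigenvector of $Y$. The second-order optimality condition gives $2\lambda_{\max}(Y)\le Cn\lambda_k(\hat B)$. ∎

### B.2 Proof of Lemma 2

Put $\tau_0=\sqrt{2\alpha}\,\omega$ and $\rho_0=\tau_0\big(1-\alpha^{-1}\sum_{j\le k}(1+\gamma_j^2)\big)>0$.

**Step 1: the auxiliary problem.** Let $\mathcal L_h(w)=\|w\|-h^\top w/\sqrt n$. Uniformly in $t\in[\sigma,R]$ and $w\in\mathcal W$,
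$$\mathcal L_h(w)+\frac{(\|w\|-t)^2}{2t}=\frac t2+\frac{\sigma^2+\|B^*\|^2+\|B\|^2-2\langle B,Y_t\rangle}{2t}+o_p(1).\tag{7}$$
By (F4), the minimum of the right side over $\Theta$ tends uniformly to
$$q(t)=\frac t2+\frac{\sigma^2+\|B^*\|^2-\sum_{j\le k}s_j(t)^2}{2t}.$$
Differentiation shows that $2t^2q'(t)$ is the left side of (1) minus its right side, evaluated at $\omega_t$. Hence $q(t)\ge q(\tau_0)+c(t-\tau_0)^2$. Also $q(\tau_0)=\rho_0$.

Write $Y=Y_{\tau_0}$, and let $\bar Y$ be its projection onto $\Theta$. By hypothesis, $\lambda_{k+1}(Y)/\lambda_k(Y)$ tends to a number in $(0,1)$. The matrix $\bar Y$ is also a projection of $\bar Y+(\lambda_k/\lambda_{k+1})(Y-\bar Y)$. Expanding this fact gives, for $B\in\Theta$,
$$\|B-Y\|^2-\|\bar Y-Y\|^2\ge(1-\lambda_{k+1}/\lambda_k)\|B-\bar Y\|^2 .$$

Let $w_h=w(\bar Y)$. Use (7) at $t=\|w\|$ and at $t=\tau_0$, and take a suitable convex combination. Together with (F4) and (1), this yields
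$$\mathcal L_h(w)\ge\rho_0+c\|w-w_h\|^2-o_p(1),\qquad\|w_h\|\to\tau_0,\qquad h^\top w_h/\sqrt n\to\tau_0-\rho_0 .\tag{8}$$

Outside an exponentially unlikely event, $\bar Y=\varphi(Y)$ for a fixed smooth Lipschitz function $\varphi$. Here $\varphi$ vanishes below the spectral gap and is the identity above it. Define $w_h$ by this formula everywhere. It is then $C/\sqrt n$-Lipschitz in $h$, and (6) gives
$$\mathbb E\|\nabla_hw_h\|^2=\frac{\tau_0^2}n\,\mathbb E\sum_{i\le l}\Big(\frac{\varphi(\lambda_i)-\varphi(\lambda_l)}{\lambda_i-\lambda_l}\Big)^2\to\tau_0^2\Lambda,$$
where the diagonal terms are read as derivatives.

Fix $T$ and independent $h_1,\dots,h_{T+1}$. For unit $z\in\mathbb R^{T+1}$, let $h(z)=\sum_tz_th_t$. Use the Hermite expansion of $w_h$, the inequality $1-x^l\le l(1-x)$ for $x\in[-1,1]$, and (F3). They give the first statement in
$$\|w_{h(z)}-w_{h(z')}\|\le\tau_0\sqrt\Lambda\,\|z-z'\|+o_p(1),\qquad h_t^\top w_{h(z)}/\sqrt n=(\tau_0-\rho_0)z_t+o_p(1).\tag{9}$$
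The second follows from (8), because $h_t-z_th(z)$ is independent of $h(z)$.

Both (8) and (9) hold uniformly in $z,z'$, by a finite net. Indeed, $Y$ is Lipschitz in $z$ in operator norm, so the spectral gap makes $\bar Y$ Lipschitz in $z$.

**Step 2: an adaptive basis.** We construct orthonormal vectors $f_t\in\mathbb R^{p+1}$ and $e_t\in\mathbb R^n$. Start from a fixed $f_1$, and put $w^1=\tau_0f_1$.

At step $t$, let $e_t$ be the normalized component of $Gf_t$ orthogonal to $e_1,\dots,e_{t-1}$. By Gaussian conditioning,
$$G^\top e_t=\chi_tf_t-\Pi_t^\perp h_t,\qquad\chi_t=\sqrt n+O_p(1).$$
Here $\Pi_t^\perp$ projects off $f_1,\dots,f_t$, and $h_t$ is standard Gaussian and independent of the past.

Let $z^t\in\mathbb R^{T+1}$ be the coordinate vector of $w^t/\|w^t\|$ in $f_1,\dots,f_t$, padded with zeros. Put $w^{t+1}=w_{h(z^t)}$, and choose $f_{t+1}$ so that $w^{t+1}\in\operatorname{span}(f_1,\dots,f_{t+1})$.

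After $T$ steps, with $\tilde G$ an independent Gaussian matrix with $n-T$ rows,
$$\|a(w)\|^2=\sum_{t\le T}\big(f_t^\top w-h_t^\top w/\sqrt n\big)^2+\|\tilde G\Pi_T^\perp w\|^2/n+o_p(1)\tag{10}$$
uniformly on $\mathcal W$. By (9), $\|z^{t+1}-z^t\|\le\sqrt\Lambda\|z^t-z^{t-1}\|+o_p(1)$. Hence
$$\|a(w^T)\|=\|\tau_0z^T-(\tau_0-\rho_0)z^{T-1}\|+o_p(1)\le\rho_0+C\Lambda^{T/2}+o_p(1).$$
Since $T$ is arbitrary, $\rho\le\rho_0+o_p(1)$.

**Step 3: growth at fixed distances.** For $w\in\mathcal W$, put
$$z=z(w)=(f_1^\top w,\dots,f_T^\top w,\|\Pi_T^\perp w\|)/\|w\|,\qquad D=\|w-w_{h(z)}\|.$$
The distance $\|z-z^t\|$ equals the distance between $w/\|w\|$ and $w^t/\|w^t\|$. So (9) gives
$$\|z-z^{t+1}\|\le CD+\sqrt\Lambda\|z-z^t\|+o_p(1).$$
Iterating, $\|w-w^T\|\le CD+C\Lambda^{T/2}+o_p(1)$, with $C$ independent of $T$. By (8),
$$\mathcal L_{h(z(w))}(w)\ge\rho_0+c\|w-w^T\|^2-C\Lambda^T-o_p(1).\tag{11}$$

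Let $v(w)^2$ be the first sum in (10). Then
$$\|a(w)\|=\max_{\|u\|\le1}\Big\{u^\top\tilde G\Pi_T^\perp w/\sqrt n+\sqrt{1-\|u\|^2}\,v(w)\Big\}+o_p(1).$$
Subtract $c\|w-w^T\|^2$ and apply (F2) to $\tilde G$, with $h=h_{T+1}$. In the auxiliary maximum choose $u=z_{T+1}g/\|g\|$. By Cauchy–Schwarz, that maximum is at least $\mathcal L_{h(z(w))}(w)-o_p(1)$.

Thus the lower bound (11) also holds for $\|a(w)\|$. Combine this with Step 2 and let $T\to\infty$. We obtain $\tau\to\tau_0$ and
$$\min_{w,w'\in\mathcal W}\big\{\|a(w)\|+\|a(w')\|-c\|w-w'\|^2\big\}-2\rho=o_p(1).$$
The left side is $C/\sqrt n$-Lipschitz in $G$. Take $w'=\hat w$ and apply (F3). For every fixed $\eta>0$, with probability at least $1-e^{-c_\eta n}$,
$$H(w)-\hat H\ge n\big(c\|w-\hat w\|^2-\eta\big)\qquad\text{on }\mathcal W.\tag{12}$$

**Step 4: all distances.** Aligned factors have the form $\hat U+\Delta$ with $\hat U^\top\Delta$ symmetric. For small $\Delta$ in this linear space, $\|w-\hat w\|$ is comparable to $\|\Delta\|$, because $\lambda_k(\hat B)\ge c$. Moreover, $(H-\hat H)/n$ is a quadratic form in $\Delta$ plus $O(\|\Delta\|^3)$.

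Apply (12) on a small fixed sphere $\|\Delta\|=\delta_0$, with $\eta=\delta_0^3$. It shows that the quadratic form is at least $c\|\Delta\|^2$. This proves the lemma inside the sphere, and (12) proves it outside. ∎

### B.3 Proof of Lemma 3

We work on the event of Lemma 1.

**Step 1.** *For each $\delta>0$ there is $N(\delta)$ such that whp $\mathcal N_1$ does not contain $N(\delta)$ points that are $\delta$-separated.*

The fit $\hat w_{/i}$ minimizes $H(w)-(g_i^\top w)^2/2$. Hence $(g_i^\top\hat w_{/i})^2\ge(g_i^\top w)^2-2$ for all $w\in\mathcal N_1$, and so
$$\mathrm{LO}\ge\frac1n\sum_i\max_{w\in\mathcal N_1}(Gw)_i^2-2 .\tag{13}$$
For folds of size $m$, the same argument gives this lower bound divided by $m$.

Suppose $\delta$-separated points $w_1,\dots,w_N\in\mathcal N_1$ exist, and choose them as functions of $G^\top G$. Given $G^\top G$, the vectors $Gw_l$ are a uniformly random rotation of fixed vectors.

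A uniform $N$-frame can be written as $Z(Z^\top Z)^{-1/2}$, with $Z$ of size $n\times N$. So the law of large numbers and (F3) give
$$\frac1n\sum_i\max_l(Gw_l)_i^2=\mathbb E_g\max_l(g^\top a(w_l))^2+o_p(1)\ge c\delta^2\log N-o_p(1).$$
By (13), any $N$ with $c\delta^2\log N>K+3$ will do.

**Step 2.** *Let $A$ be $G$-measurable with $\|A\|\le L_0$, where $L_0$ is fixed, and put $H_A(w)=H(w)+a^\top Aw$. Whp the minimizers of $H_A$ do not include $N(\delta)$ points that are $\delta$-separated.*

For small fixed $t>0$, let
$$G'=\sqrt{1-t^2/n}\,G+tZ/\sqrt n,\qquad G''=G'+A/\sqrt n .$$
Given $G$, the matrix $G''$ arises from $G'$ by shifting $Z$ by $A/t$. By Cauchy–Schwarz, for every set $\mathcal E$,
$$\mathbb P(G''\in\mathcal E)^2\le e^{L_0^2/t^2}\,\mathbb P(G\in\mathcal E).$$
So the conclusion of Step 1 holds for $G''$, with the same $N(\delta)$.

Whp the objective of $G''$ is uniformly within $Ct^2+o(1)$ of $H_A+t\,a^\top Zw$. Consider the excess of this last function over its minimum, at any given minimizer of $H_A$. The excess is nonnegative, with conditional mean
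$$\phi(t)=\min H_A-\mathbb E_Z\min_w\{H_A(w)+t\,a^\top Zw\}.$$
The function $\phi$ is convex with $\phi(0)=0$, and $\phi(1)=O_p(1)$ by Lemma 7. Thus $\phi(t)\le tO_p(1)$.

By Markov's inequality, any $N(\delta)$ minimizers of $H_A$ all belong to the set $\mathcal N_1$ of $G''$, except on an event whose limiting probability vanishes as $t\to0$. This proves the claim.

**Step 3.** *For each $\delta>0$ there is $N'(\delta)$, independent of $E$, such that whp $\mathcal N_E$ does not contain $N'(\delta)$ points that are $\delta$-separated.*

Let $m$ be an even integer, chosen below. In a ball of radius $R$, at most $(1+4R/\delta)^m$ points that are $\delta$-separated can lie within $\delta/4$ of a subspace of dimension $m$. So from sufficiently many separated points of $\mathcal N_E$ we can choose $w_1,\dots,w_m$ greedily, with two properties:

- each $w_l$ is at distance at least $c\delta$ from the span of its predecessors;
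- each $a(w_l)$ is at distance at least $c\delta$ from the span of its predecessors.

Put $\Xi=m^{-1}\sum_la(w_l)w_l^\top$. Its $m$ nonzero singular values have sum at most $C$ and product at least $(c\delta^2/m)^m$. Apply the arithmetic–geometric mean inequality to the larger half and then to the smaller half. The smaller half has sum at least $\delta_1:=c\delta^4$. So $\Xi$ is at nuclear distance at least $\delta_1$ from every matrix of rank at most $m/2$.

For a probability measure $\mu$ on $\mathcal W$, let $\Xi_\mu=\int aw^\top d\mu$. Choose $\mu$ to minimize
$$\int H\,d\mu+\frac L2\|\Xi_\mu-\Xi\|^2 .$$
Comparison with the uniform measure on the $w_l$ gives $\|\Xi_\mu-\Xi\|^2\le2E/L$. The first-order condition says that $\mu$ is supported on the minimizers of $H_A$, where $A=L(\Xi_\mu-\Xi)$ has norm at most $\sqrt{2EL}$.

By Step 2, whp the support of $\mu$ is covered by $N(\delta_2)$ balls of radius $\delta_2$. Hence $\Xi_\mu$ is within nuclear distance $C\delta_2$ of a matrix of rank at most $N(\delta_2)$. Project onto the column space of $\Xi$. This shows that $\Xi$ is within nuclear distance $C\delta_2+\sqrt{2Em/L}$ of such a matrix.

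Choose $\delta_2$ with $C\delta_2<\delta_1/2$, then $m=2N(\delta_2)$, and finally $L$ large. This gives a contradiction. Only $L$ depends on $E$.

**Step 4: isolation.** For large fixed $s$, replace $\varepsilon$ by $\sqrt{1-s^2/n}\,\varepsilon+s\xi/\sqrt n$. This preserves the law of $G$. Up to a term not depending on $w$, the new objective is
$$H'=\tilde H+\sigma s\,\xi^\top a,$$
where $\tilde H$ is $G$-measurable and $\tilde H-H=O_p(1)$ uniformly.

Let $\mathcal N'_E$ be the corresponding sublevel set of $H'$. By Lemma 7 there is a fixed $E'$ such that $\mathcal N'_E\subset\mathcal N_{E'}$ with probability at least $1-\delta-o(1)$. By Step 3, whp $a(\mathcal N_{E'})$ lies within $C\delta$ of a $G$-measurable subspace of dimension at most $N'(\delta)$.

Let $e$ be one vector of an orthonormal basis of that subspace, and put $f(t)=\min_w\{H'(w)+\sigma st\,e^\top a(w)\}$. For $w,w'\in\mathcal N'_E$ and $t>0$,
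$$\sigma st\,|e^\top(a(w)-a(w'))|\le2E+2f(0)-f(t)-f(-t).$$
Shifting the argument of $f$ is the same as shifting the Gaussian variable $e^\top\xi$, which has bounded density. Since $f$ is concave with slope $O(s)$, the second difference has conditional mean at most $Cst^2$.

Take $t=s^{-1/2}$ and sum over the basis. On the events above, $\operatorname{diam}\mathcal N'_E$ is at most $C\delta$ plus a nonnegative term with mean at most $CN'(\delta)(E+1)/\sqrt s$. The diameter has the same law as $\operatorname{diam}\mathcal N_E$. Let $n\to\infty$, then $s\to\infty$, then $\delta\to0$. ∎

### B.4 Proof of Lemma 4

**Step 1: the uniform bound.** If $U$ and $U'$ have the same $(M,Q)$, then
$$\|UU^\top-U'U'^\top\|^2=2\|(V-V')S^{1/2}\|^2-2\|S-U^\top U'\|^2 .$$
By (F1) and Jensen's inequality, $\mathbb E\max h^\top w$ over this class is at most
$$\sqrt2\,\mathbb E\max_{V^\top V=Q}\langle Z,VS^{1/2}\rangle\le\sqrt{2d}\,\operatorname{tr}\big[(S^{1/2}QS^{1/2})^{1/2}\big].$$
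The norm $\|w\|$ is constant on the class, so (F2) gives the bound for fixed $(M,Q)$. A finite net of values $(M,Q)$ and Lemma 1 make it uniform.

From now on the fit is isolated, and $S,Q,W$ denote values at the fit.

**Step 2: the response to new rows.** For $k\times k$ matrices $T\succeq0$, define
$$\psi(T)=\alpha\operatorname{tr}(ST)-\Psi\big(\sqrt{2\alpha}\,a\otimes UT^{1/2}\big).$$
By (F1), the $\Psi$ term is increasing in $T$. We claim that, uniformly for bounded $\lambda\ge0$,
$$\psi(\lambda Q)=\tfrac12\lambda\alpha(\nu\tau^2-\rho^2)+o_p(1).\tag{14}$$

Put $x_i=\hat a^\top GP_i\hat w/\sqrt n$ for $i=0,1,2$, so that $x_0+x_1+x_2=\rho^2$. Stationarity under rescaling of $V$ gives $x_1+2x_2=0$. Put also $v^2=2\operatorname{tr}(SQ)-\operatorname{tr}Q^2$, so that $\|P_0\hat w\|^2=\tau^2-v^2$.

The projection $P_0$ has fixed rank, so $a\otimes P_0w\sim\|P_0\hat w\|a$. Applying Lemma 9 to both sides gives $x_0=\nu(\tau^2-v^2)+o_p(1)$. Hence
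$$x_2=x_0-\rho^2=\nu(\tau^2-v^2)-\rho^2+o_p(1).$$

Let $A=\lambda\alpha(P_2+v^2P_\varepsilon/\sigma^2)$. By Lemma 8, both $\sqrt{2\alpha\lambda}\,a\otimes UQ^{1/2}$ and $a\otimes A^{1/2}w$ are equivalent to
$$\sqrt{2\alpha\lambda}\,\big(\sqrt{\operatorname{tr}(SQ)}\,a\oplus\rho VQ^{1/2}\big).$$
By Lemma 9, their common response is, up to $o_p(1)$,
$$\tfrac12\lambda\alpha\big[\operatorname{tr}Q^2-x_2+v^2(1-\nu)\big]=\lambda\alpha\operatorname{tr}(SQ)-\tfrac12\lambda\alpha(\nu\tau^2-\rho^2).$$
This proves (14).

**Step 3: removing and restoring $L$ rows.** Fix $\eta>0$ and then a large $L$. Write the last $L$ rows of $\hat U$ as $\hat F/\sqrt d$, and put $\hat T=\hat F^\top\hat F$.

The model is invariant under rotations that fix the range of $B^*$. So, given $Q$, the rows of $\hat F$ are asymptotically independent $N(0,Q)$. With probability at least $1-\eta$,
$$(1-\eta)LQ\preceq\hat T\preceq(1+\eta)LQ .\tag{15}$$

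Since $\hat U$ is stationary, setting these rows to zero raises $H$ by $O_p(1)$. Consider the reduced problem in which they are constrained to be zero. It is our model with $d-L$ in place of $d$. Its near minimizers are near minimizers of the full problem, so it is isolated.

The values of $\rho,\tau,\nu,S,Q$ in the two problems differ by $o_p(1)$, once the factors are aligned. For the rest of this step, these symbols, and $\mathcal N,\hat H,\hat a,\hat U,\psi$, refer to the reduced problem. Then (14) holds, and (15) holds up to $o_p(1)$.

Append rows $F/\sqrt d$ to an aligned factor $U$ from $\mathcal N$, and let $F_j\in\mathbb R^k$ be the rows of $F$. The residual changes by
$$-\sqrt{2/d}\,\sum_{j\le L}Z_jUF_j-d^{-1}\big(\langle X_i',FF^\top\rangle\big)_{i\le n}.$$
Here the $Z_j$ are standard Gaussian of size $n\times(d-L)$, and $X'_i$ is the trailing $L\times L$ block of $X_i$. All are independent of the reduced data.

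Since $\operatorname{diam}\mathcal N=o_p(1)$, expanding the square gives the objective
$$H(U)-\sqrt{2n/d}\,\sum_ja^\top Z_jUF_j+\alpha\operatorname{tr}(SF^\top F)+o_p(1).$$
Its minimum over $\mathcal N$ is therefore
$$\hat H-\langle\zeta,F\rangle+\psi(F^\top F)+o_p(1).\tag{16}$$
The rows $\zeta_j=\sqrt{2\alpha}\,\hat U^\top Z_j^\top\hat a$ are conditionally independent $N(0,2\alpha\rho^2S)$.

Expansion (16) is uniform for bounded $F$. Indeed, the random maximum and its mean are convex in $F$ and $O_p(1)$ at each point, hence locally Lipschitz with constants $O_p(1)$.

Whp the first $d-L$ rows of the full fit belong to $\mathcal N$. So $\hat F$ minimizes (16) on bounded sets, up to $o_p(1)$. With $\Sigma=\zeta^\top\zeta$, the maximum of $\langle\zeta,F\rangle$ subject to $F^\top F=T$ is
$$N(T)=\operatorname{tr}\big[(\Sigma^{1/2}T\Sigma^{1/2})^{1/2}\big].$$
Thus $\hat T$ minimizes $\psi(T)-N(T)$ on bounded sets, up to $o_p(1)$.

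With probability at least $1-\eta$, $\Sigma$ lies between the two matrices $(1\pm\eta)2\alpha\rho^2LS$. Use (14), (15) and the monotonicity of the $\Psi$ term. For $t\in[0,2]$ they give
$$\frac{\psi(t^2\hat T)-N(t^2\hat T)}{L\alpha}=\frac{t^2}2(\nu\tau^2-\rho^2)-t\rho W+O(\eta)+o_p(1).$$
Compare $t=1$ with $t=1\pm\sqrt\eta$, and let $\eta\to0$. We obtain
$$\rho W=\nu\tau^2-\rho^2+o_p(1).\tag{17}$$

Next compare $\hat T$ with $\hat T+\eta_0LI$. This raises $\psi$ by at most $C\eta_0L$. If $\lambda_{\min}(\hat T)\le\eta_0^2L$, it raises $N$ by at least $(c\sqrt{\eta_0}-C\eta_0)L$. For a small $\eta_0$ independent of $L$, this is impossible. By (15), $Q\succeq cI$ whp.

**Step 4: removing one observation.** Return to the full problem. Step 1 gives $W\ge\tau-\rho-o_p(1)$. With (17), this yields $\nu\ge\rho/\tau-o_p(1)$. So $\nu\ge c$ whp.

Let $\Phi(u)=\min_w\|Gw+u\|^2/2$. By Lemmas 7 and 9,
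$$\Phi(s\xi/\|\xi\|)=\hat H+s\,\xi^\top\hat a+\nu s^2/2+o_p(1).$$
This is uniform for bounded $s$, because the left side minus $s^2/2$ is concave in $s$. Let $\mathbf e_1$ be the first coordinate vector of $\mathbb R^n$. By left rotation invariance of $G$,
$$\Phi(s\mathbf e_1)=\hat H+s\,g_1^\top\hat w+\nu s^2/2+o_p(1).$$

Minimizing over $s$ amounts to deleting the first observation. The minimum is attained at $s=-g_1^\top\hat w_{/1}=O_p(1)$. Hence $g_1^\top\hat w=\nu\,g_1^\top\hat w_{/1}+o_p(1)$. All these variables have bounded moments, so exchangeability gives $\rho^2=\nu^2\mathrm{LO}+o_p(1)$.

For $|I|\le2$ we have $H(\hat w_{/I})-\hat H\le\sum_{i\in I}(g_i^\top\hat w_{/I})^2/2=O_p(1)$. So isolation and Lemma 6 give $\mathrm{LO}=\tau^2+o_p(1)$. Thus $\nu=\rho/\tau+o_p(1)$, and (17) becomes $\rho=\tau-W+o_p(1)$. ∎

### B.5 Proof of Lemma 5

By Lemma 9 it suffices to bound $\Psi(a)$ by $(1-\beta)/2$ plus an arbitrarily small constant.

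**Step 1: the Hessian at a fixed point.** Fix $U_0$ with orthogonal columns. Consider directions $\Delta$ whose columns lie in a subspace of dimension $d'=d-k-k_*$ that is orthogonal to the ranges of $U_0$ and $B^*$. Use isometric coordinates $v\in\mathbb R^{kd'}$ for $U_0\Delta^\top+\Delta U_0^\top$.

In these coordinates the derivative of $a$ is $-\mathsf X$, where $\mathsf X$ has independent $N(0,1/n)$ entries. The Hessian of $H/n$ is
$$\mathsf X^\top\mathsf X-\|a(U_0)\|\,(U_0^\top U_0)^{-1}\otimes h/\sqrt n .$$
Here $h$ is a standard Gaussian symmetric $d'\times d'$ matrix. It is independent of $\mathsf X$, because the residual, $\mathsf X$ and the block defining $h$ involve mutually orthogonal subspaces of $\mathbb R^{p+1}$. Put
$$\mathsf D=-\rho_1\operatorname{diag}(1/s_j)\otimes h/\sqrt n,\qquad\mathsf K=\mathsf X^\top\mathsf X+\mathsf D .$$

By (4), (6) and (F4), for every sufficiently small $\kappa>0$ the following holds whp. The matrix $J=(\beta+\mathsf D-4\kappa)^{-1}$ is positive definite, and $\operatorname{tr}J\le n(1-\beta)/\beta$.

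The set of unit vectors $(v_0,v)$ with $v^\top J^{-1}v\le t^2$ has Gaussian width at most $1+t\sqrt{\operatorname{tr}J}$. Apply (F2) on a grid of values of $t$, and use $(1-x)_+^2\ge\beta-\beta x^2/(1-\beta)$. Uniformly over unit vectors,
$$\|v_0\xi/\sqrt n+\mathsf Xv\|^2+v^\top(\mathsf D-4\kappa)v\ge\beta v_0^2-o_p(1).$$

First take $v_0=0$. Then rescale to $v_0=1$, minimize over $v$, and use concentration of the resulting quadratic form in $\xi$. Whp,
$$\mathsf K\succeq3\kappa,\qquad n^{-1}\operatorname{tr}\big[\mathsf X(\mathsf K-2\kappa)^{-1}\mathsf X^\top\big]\le1-\beta+\kappa .\tag{18}$$

**Step 2: the Hessian at the fit.** As in Subag (2021), we pass to a data-dependent point by a union bound. Take an $\epsilon$-net of bounded factors $U_0$, of size $(C/\epsilon)^{kd}$. By the isoperimetric part of (F3), whp at every net point the pair $(\mathsf X,h/\sqrt n)$ is within Frobenius distance $C_\epsilon$ of a pair that satisfies (18).

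A matrix of Frobenius norm $C_\epsilon$ has at most $C_\epsilon^2/\epsilon^2$ singular values above $\epsilon$. Choose a net point within $\epsilon$ of $\hat U$, and discard these directions. On the event in the lemma, we obtain $(\mathsf X_0,\mathsf K_0)$ satisfying (18), and a subspace $\mathcal T\subset\mathbb R^{d\times k}$ whose codimension is bounded in $n$.

Take $\epsilon$ small relative to $\kappa$. Then, throughout the $\epsilon$-ball about $\hat U$ and for directions in $\mathcal T$:

- the derivative of $a$ is $-\mathsf X_0+O(\epsilon)$;
- the Hessian of $H/n$ is at least $\mathsf K_0-\kappa$.

**Step 3: the response.** For an aligned factor $U$ from $\mathcal N$, let $U^\circ$ minimize $H$ on the part of $U+\mathcal T$ inside that ball. By strong convexity, $\|U^\circ-\hat U\|=o_p(1)$, so $U^\circ$ is an interior point.

By the implicit function theorem, $U^\circ$ is a Lipschitz function of the projection of $U$ onto $\mathcal T^\perp$. That projection has bounded dimension and vanishing diameter. So (F1) gives $\mathbb E_g\max_{\mathcal N}g^\top a(U^\circ)=o_p(1)$.

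Let $v$ be the coordinates of $U-U^\circ$. Global optimality gives $H(U^\circ)\ge\hat H$. Therefore
$$g^\top(a(U)-a(U^\circ))-H(U)+\hat H\le-g^\top\mathsf X_0v+C\epsilon\|g\|\|v\|-\frac n2v^\top(\mathsf K_0-\kappa)v .$$
Bound the middle term by $n\kappa\|v\|^2/2+C\epsilon^2\|g\|^2/(n\kappa)$. Maximize over $v$ and take the expectation over $g$. By (18),
$$\Psi(a)\le\frac{1-\beta+\kappa}2+\frac{C\epsilon^2}\kappa+o_p(1).$$
Choosing $\kappa$ small and then $\epsilon$ small completes the proof. ∎

### B.6 Proof of Lemma 6

Put $\ell_i(w)=(g_i^\top w)^2-\|w\|^2$. Then
$$\mathrm{LO}-\mathrm{OO}=\frac1n\sum_i\ell_i(\hat w_{/i})+\frac1n\sum_i\big(\|\hat w_{/i}\|^2-\|\hat w\|^2\big).$$
The second average has mean square at most $4R^2\,\mathbb E\|\hat w-\hat w_{/1}\|^2$. In the square of the first average, the diagonal terms contribute $O(1/n)$.

For the off-diagonal terms, note that $\ell_i(w)$ has mean zero over $g_i$ whenever $w$ does not depend on $g_i$. Hence
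$$\mathbb E\big[\ell_1(\hat w_{/1})\ell_2(\hat w_{/2})\big]=\mathbb E\big[(\ell_1(\hat w_{/1})-\ell_1(\hat w_{/12}))(\ell_2(\hat w_{/2})-\ell_2(\hat w_{/12}))\big].$$
By Cauchy–Schwarz, this is at most
$$2\,\mathbb E\|\hat w_{/1}\otimes\hat w_{/1}-\hat w_{/12}\otimes\hat w_{/12}\|^2\le8R^2\,\mathbb E\|\hat w_{/1}-\hat w_{/12}\|^2 .$$
The triangle inequality finishes the proof. ∎
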